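# A Short Small-Gain Proof of Convergence for Deep Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the convergence theorem of Mishra, Gasparino, Velasquez and Chowdhary for deep model predictive control of control affine discrete time systems with matched uncertainty. The adaptive law and the predictive controller each have a finite $\ell^2$ gain, and convergence follows by multiplying the gains. No Lyapunov function for the combined system is constructed. Like the original proof, ours needs a terminal condition, a small disturbance bound, bounded ideal weights, and features bounded above and away from zero. It also needs a reconstruction error bounded by a small multiple of $\|x\|^2$ on a tube that the state does not leave. The argument removes the restriction $\gamma^2<1/2$ on the contraction factor and admits a larger reconstruction error. Two examples show that the original statement fails without the lower bound on the features and the invariance of the tube that its proof uses.

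**Index Terms:** model predictive control, adaptive control, deep learning, small-gain theorem.

## I. Introduction

A neural network can learn to cancel a disturbance, but it does not enforce constraints while it learns. Model predictive control (MPC) enforces constraints, but a persistent disturbance may keep it away from its target. The deep MPC scheme of Mishra, Gasparino, Velasquez and Chowdhary [1] uses both. It joins the network architecture of [3] to the tube MPC of [4], and extends the treatment of structured uncertainty in [5]. A later account is [2]; our comparisons refer to the April 2021 version of [1].

The main theorem of [1] says that the state converges to the origin if the reconstruction error of the network is small enough. Its proof is prepared by three lemmas and a proposition. It squares the decrease inequality of the MPC value function and adds a multiple of the squared weight error, tuned so that the coupling terms cancel. It then shows that this composite function decreases. The squaring requires the contraction factor $\gamma$ of the value function to satisfy $\gamma^2<1/2$.

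We instead follow three signals around the feedback loop:

$$
\text{reconstruction error}\ \longrightarrow\ \text{uncancelled disturbance}\ \longrightarrow\ \text{optimal cost}\ \longrightarrow\ \text{reconstruction error}.
$$

The first arrow has a finite $\ell^2$ gain by the expansion of one square, the second by the triangle inequality, and the third by hypothesis. If the product of the gains is below one, the optimal cost is square summable.

The tools are classical. The small-gain principle goes back to Zames [6]. Sayed and Rupp [7] applied it to gradient algorithms, and cumulative error bounds like our Lemma 1 appear in [8]. Such bounds have been combined with MPC in [9], [10] and recently [11], to bound the response to external disturbances. Our Lemma 2 is the usual shifted-sequence argument [4]. Both lemmas have counterparts in [1], and both are proved here from scratch.

The contributions are as follows.

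(a) We prove convergence under the hypotheses used in [1] from two short estimates and one chain of inequalities. The composite Lyapunov function, the cross-term calculation for the projection and the separate invariance proposition are not needed.

(b) Under the same standing assumptions, the proof allows every contraction factor $\gamma<1$, every learning rate in $(0,2)$, and a larger reconstruction error (Theorem 1). The theorem of [1] is a special case (Corollary 1).

(c) The proof in [1] uses two properties that its theorem does not list. The feature vector must have norm at least $m$, the number of inputs, and the state must remain in the tube on which the error bound holds. We state both as hypotheses, and show that the theorem of [1] is false if either is dropped.

### Organization

The system is described in §II and the two parts of the controller in §III and §IV. The results are stated in §V. Examples follow in §VI and conclusions in §VII. The proofs are collected in the appendix; they use no result of [1].

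### Notations

We write $\|\cdot\|$ for the Euclidean or induced norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_Q^2=x^\top Qx$. Column $i$ of a matrix $K$ is $K^{(i)}$. For a sequence $a=(a_t)$, put

$$
\|a\|_{[s,T]}:=\Big(\sum_{t=s}^{T}\|a_t\|^2\Big)^{1/2}.
$$

## II. Problem setup

The plant is

$$
x_{t+1}=f(x_t)+g(x_t)\big(u_t+h(x_t)\big),\qquad x_t\in\mathbb R^d, \tag{1}
$$

with input set $\mathbb U=\{v\in\mathbb R^m:\|v\|_\infty\le u_{\max}\}$ and a compact state constraint set $\mathcal X$. The known maps $f$ and $g$ are Lipschitz, and the unknown map $h$ is continuous. For every $x$, the matrix $g(x)$ has rank $m$, and

$$
\|g(x)\|\le\delta_g,\qquad \|g(x)h(x)\|\le w_{\max}.
$$

The input $u_t=u_t^a+u_t^m$ has an adaptive part and an MPC part. Define the nominal model $\bar f(x,v):=f(x)+g(x)v$ and the uncancelled disturbance $\tilde u_t:=u_t^a+h(x_t)$. Then

$$
x_{t+1}=\bar f(x_t,u_t^m)+g(x_t)\tilde u_t. \tag{2}
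$$

**Problem Statement 1.** For the controller of [1], recalled below, find conditions under which $x_t\to0$.

## III. Learning based controller

After the $j$th round of training, the hidden layers define a feature map $\phi_j$. For a fixed ideal output weight $W^*$, the reconstruction error $\varepsilon_j$ is defined by

$$
h(x)=W^{*\top}\phi_j(x)+\varepsilon_j(x).
$$

If network $j$ is in use at time $t$, we write $\varphi_t:=\phi_j(x_t)$ and $e_t:=\varepsilon_j(x_t)$. The method of training plays no role in the analysis.

**Assumption 1.** There are positive constants $\bar W_i,\underline\sigma,\sigma$ such that $\|W^{*(i)}\|\le\bar W_i$ for $i=1,\dots,m$, and $\underline\sigma\le\|\varphi_t\|\le\sigma$ for all $t$.

In [1] the upper bound $\sigma$ is stated on $\mathcal X$ and applied at every $x_t$. It holds everywhere when the last hidden layer has bounded activations. The lower bound is supplied by the bias entries, and the analysis in [1] takes $\underline\sigma=m$.

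The adaptive input and the weight update, with learning rate $\theta$ and $K_0=0$, are

$$
u_t^a=-K_t^\top\varphi_t,\qquad
K_{t+1}=\operatorname{Proj}\Big(K_t+\frac{\theta}{\|\varphi_t\|^2}\,\varphi_t\tilde u_t^\top\Big). \tag{3}
$$

Since $g$ has full column rank, $\tilde u_t$ can be recovered from (2) once $x_{t+1}$ is measured. The map $\operatorname{Proj}$ projects column $i$ onto the ball of radius $\bar W_i$ about the origin. Consequently

$$
\|u_t^a\|\le u^a_{\max}:=\sigma\Big(\sum_i\bar W_i^2\Big)^{1/2},\qquad
\|g(x_t)\tilde u_t\|\le w'_{\max}:=\delta_gu^a_{\max}+w_{\max}. \tag{4}
$$

## IV. Model predictive controller

Let

$$
\mathbb U':=\{v:\|v\|_\infty\le u_{\max}-u^a_{\max}\},\qquad \mathbb W':=\{w:\|w\|\le w'_{\max}\}.
$$

An offline governor supplies a nominal trajectory $x^r_{t+1}=\bar f(x^r_t,u^r_t)$. It satisfies $x_0^r=x_0$ and $u_t^r\in\mathbb U'$, and both $x^r_t$ and $u^r_t$ vanish for $t\ge N$, where $N$ is the horizon.

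Fix $Q,R,Q_f\succ0$, and put

$$
\ell_t(x,v):=\|x-x_t^r\|_Q^2+\|v-u_t^r\|_R^2,\qquad c_{\mathrm f}(x):=\|x\|_{Q_f}^2.
$$

For inputs $\mathbf v=(v_0,\dots,v_{N-1})$, the predicted states are $\xi_0=x$ and $\xi_{i+1}=\bar f(\xi_i,v_i)$. The cost and the value function are

$$
\begin{aligned}
J_t(x,\mathbf v)&:=\sum_{i=0}^{N-1}\ell_{t+i}(\xi_i,v_i)+c_{\mathrm f}(\xi_N),\\
V_t(x)&:=\min\{J_t(x,\mathbf v):\ v_0+u_t^a\in\mathbb U,\ \ v_1,\dots,v_{N-1}\in\mathbb U'\}.
\end{aligned} \tag{5}
$$

Here $u_t^a$ keeps its closed-loop value as $x$ varies. The feasible set is therefore compact and independent of $x$. By (4), it contains every sequence with entries in $\mathbb U'$. The MPC input $u_t^m$ is the first entry of a minimizer at $x=x_t$.

For a level $c>0$, define the tube by $\mathcal X_c(t):=\{x:V_t(x)\le c\}$ and $\mathcal X_c:=\bigcup_t\mathcal X_c(t)$. We fix $c$ and impose the terminal condition of [1], including the requirement $\alpha\ge c$ from Lemma 2 of that paper.

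**Assumption 2.** There is $\alpha\ge c$ such that, whenever $c_{\mathrm f}(x)\le\alpha$, some $u'\in\mathbb U'$ satisfies

$$
c_{\mathrm f}\big(\bar f(x,u')\big)+\|x\|_Q^2+\|u'\|_R^2\le c_{\mathrm f}(x).
$$

Let $0<c_1\le c_2$ be any constants such that, for all $t$,

$$
c_1\|x_t-x_t^r\|^2\le\ell_t(x_t,u_t^m)\le V_t(x_t)\le c_2\|x_t-x_t^r\|^2. \tag{6}
$$

Let $c_3>0$ be any common Lipschitz constant of the functions $V_t$ on $\mathcal X_c+\mathbb W'$.

Such constants exist. One can take $c_1=\lambda_{\min}(Q)$. The predicted states are Lipschitz in $x$, uniformly over feasible inputs, so testing (5) with the reference inputs gives $c_2$. For the same reason $J_t(\cdot,\mathbf v)$, and hence its minimum $V_t$, is Lipschitz on bounded sets, uniformly in $t$ and $\mathbf v$. This gives $c_3$, because $V_t(x)\ge\lambda_{\min}(Q)\|x-x^r_t\|^2$ makes $\mathcal X_c$ bounded.

Finally, set

$$
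\gamma:=1-\frac{c_1}{c_2}\in[0,1),\qquad \bar c:=\frac{c_3w'_{\max}}{1-\gamma},\qquad y_t:=V_t(x_t).
$$

## V. Algorithm and stability

**Algorithm 1 (deep MPC [1]).** Compute the reference and set $K_0=0$. At each time $t$:

1. Evaluate $\varphi_t$ with the most recently trained hidden layers, and set $u_t^a=-K_t^\top\varphi_t$.
2. Solve (5) at $x_t$, and apply $u_t^a+u_t^m$.
3. Measure $x_{t+1}$, and update the weights by (3).

The first lemma bounds the gain of the adaptive law.

**Lemma 1.** *Let Assumption 1 hold, let $0<\theta<2$, and put $\kappa:=1-\theta/2$. For all $0\le s\le T$,*

$$
\|\tilde u\|_{[s,T]}\le\frac{\sigma}{\sqrt{\theta\kappa}}\,\|K_s-W^*\|_F+\frac{\sigma}{\kappa\underline\sigma}\,\|e\|_{[s,T]}.
$$

The second bounds the optimal cost by a stable first-order recursion.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and suppose that $w'_{\max}<\frac{c_1}{c_2c_3}c$, that is, $\bar c<c$. Then, for all $t$, we have $y_t\le\bar c$ and*

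$$
y_{t+1}\le\gamma y_t+c_3\|g(x_t)\tilde u_t\|. \tag{7}
$$

In particular, the state constraint is satisfied if $\mathcal X_c\subset\mathcal X$. The last assumption closes the loop.

**Assumption 3.** There are $\hat N\ge N$, $\hat c\in(0,c]$ and $\beta>0$ such that, for every $t\ge\hat N$,

- (i) $x_t\in\mathcal X_{\hat c}(t)$;
- (ii) $\|\varepsilon_j(x)\|\le\beta\|x\|^2$ for all $x\in\mathcal X_{\hat c}(t)$ and all $j$.

Part (ii) is Assumption 3 of [1], and part (i) is the invariance of the tube on which that paper imposes it. Under the hypotheses of Lemma 2, part (i) is automatic for every $\hat c\in[\bar c,c]$.

As in [1], we allow smaller constants on this smaller tube. Let $\hat c_3,\hat\delta_g>0$ be such that, for $t\ge\hat N$, inequality (7) holds with $\hat c_3$ in place of $c_3$, and $\|g(x_t)\|\le\hat\delta_g$. By Lemma 2, one may always take $\hat c_3=c_3$ and $\hat\delta_g=\delta_g$.

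**Theorem 1.** *Let the system (1) be controlled by Algorithm 1 with $0<\theta<2$, and let Assumptions 1–3 hold. If $w'_{\max}<\frac{c_1}{c_2c_3}c$ and*

$$
\beta<\frac{c_1\underline\sigma}{\sigma\hat c_3\hat\delta_g}\,(1-\gamma)\Big(1-\frac\theta2\Big), \tag{8}
$$

*then $\sum_t\|x_t\|^4<\infty$. In particular, $x_t\to0$.*

**Corollary 1 ([1, Theorem 1]).** *Let the system (1) be controlled by Algorithm 1 with $0<\theta<1$, and let Assumptions 1–3 hold with $\underline\sigma=m$. If $w'_{\max}<\frac{c_1}{c_2c_3}c$, $\gamma^2<\frac12$ and*

$$
\beta<\frac{c_1m}{\sqrt2\,\sigma\hat c_3\hat\delta_g}\sqrt{(1-2\gamma^2)(1-\theta)}, \tag{9}
$$

*then $x_t\to0$.*

Two steps of [1] need correction, and this is why $\underline\sigma=m$ and Assumption 3(i) appear as hypotheses.

First, the bound $\|\varphi_t\|\ge m$ is inferred there from $m$ entries of $\varphi_t$ being equal to one, which gives only $\|\varphi_t\|\ge\sqrt m$. There is no difference for $m=1$. For $m>1$, one can scale the bias entries so that the claimed bound holds, or replace $m$ by $\sqrt m$ in (9). Theorem 1 covers both choices.

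Second, levels below $\bar c$ are said there to be invariant, but (7) guarantees this only for levels in $[\bar c,c]$. The next section shows that neither issue can be repaired by a different proof.

## VI. Numerical examples

The trajectories below are computed exactly. They are not used in the proofs.

Take $d=m$, $f=0$, $g=I$, $N=1$, $Q=R=Q_f=I$, $u_{\max}=2$ and $\theta=\frac12$. Let $\mathcal X$ be the ball of radius $20$, and let $x_0=(-2,0,\dots,0)^\top$. Every feature map is the constant vector $\mathbf 1\in\mathbb R^m$, so $\underline\sigma=\sigma=\sqrt m$. Put $W^*=0$, $\bar W_1=1/(4\sqrt m)$, and $\bar W_i=1/(4m)$ for $i>1$. The uncertainty is

$$
h(x)=\varepsilon_j(x)=(\eta(s),0,\dots,0)^\top,
$$

where $s$ is the first coordinate of $x$, and $\eta$ is continuous with $|\eta|\le\frac98$.

Then $u^a_{\max}<\frac12$, $w'_{\max}<2$, $u_t^m=0$ and $V_t(x)=\|x-x_t^r\|^2$. Assumption 2 holds with $u'=0$. We may take $c=\alpha=121$, $c_1=1$ and $c_2=2$, so that $\gamma=\frac12$. Every point of $\mathcal X_c+\mathbb W'$ lies within distance $15$ of every $x_t^r$, so we may take $c_3=30$. The disturbance condition holds because $2<121/60$.

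Only the first coordinate $s_t$ of the state moves. Let $k_t:=\mathbf 1^\top K_t^{(1)}$, and let $\operatorname{sat}_a$ denote clipping to $[-a,a]$. The closed loop is

$$
s_{t+1}=\eta(s_t)-k_t,\qquad k_{t+1}=\operatorname{sat}_{1/4}\big(k_t+\tfrac12s_{t+1}\big),\qquad (s_0,k_0)=(-2,0).
$$

**Example 1 (the lower bound on the features).** Let $\eta(s)=-\operatorname{sat}_1(\frac34s|s|)$. Assumption 3 holds with $\hat c=c$ and $\beta=\frac34$. From $t=1$ on, $(s_t,k_t)$ alternates between $(1,\frac14)$ and $(-1,-\frac14)$, so the state does not converge.

With $\hat c_3=30$ and $\hat\delta_g=1$, however, (9) reads $\frac34<\sqrt m/(60\sqrt2)$, which is true for $m>4050$. Thus $m$ unit entries in the feature vector do not justify (9).

The same trajectory also admits the constants $c_1=c_2=\hat c=\hat c_3=\hat\delta_g=1$ with $\hat N=1$. The two sides of (8) are then equal, so its strict inequality cannot be relaxed.

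**Example 2 (invariance of the tube).** Let $m=1$. Choose $\eta$ to vanish on $[-\frac18,\frac18]$, with $\eta(-2)=1$, $\eta(1)=\frac14$ and $\eta(-\frac14)=\frac98$. From $t=1$ on, $(s_t,k_t)$ follows the cycle

$$
(1,\tfrac14)\to(0,\tfrac14)\to(-\tfrac14,\tfrac18)\to(1,\tfrac14).
$$

At $\hat N=2$ the state lies in the tube of level $\hat c=1/64$, where Assumption 3(ii) holds for every $\beta>0$. Yet the state does not converge. Entering the tube at one instant therefore cannot replace Assumption 3(i).

## VII. Conclusion

Under Assumptions 1–3 and the disturbance bound, convergence of deep MPC reduces to a product of three gains being less than one. The adaptive law contributes $\sigma/(\kappa\underline\sigma)$, the predictive controller contributes $\hat c_3\hat\delta_g/(1-\gamma)$, and the reconstruction error contributes $\beta/c_1$. The first two are estimated separately, so either component can be replaced by another with a known gain bound. Persistent additive noise and unmatched uncertainty are not covered.

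## Appendix

**Proof of Lemma 1.** Put $\tilde K_t:=K_t-W^*$, so that $\tilde K_t^\top\varphi_t=e_t-\tilde u_t$. Projection onto a ball does not increase the distance to any point of that ball. Applying this to each column in (3),

$$
\begin{aligned}
\|\tilde K_{t+1}\|_F^2
&\le\Big\|\tilde K_t+\frac{\theta}{\|\varphi_t\|^2}\varphi_t\tilde u_t^\top\Big\|_F^2
=\|\tilde K_t\|_F^2+\frac{\theta}{\|\varphi_t\|^2}\big(2\tilde u_t^\top e_t-2\kappa\|\tilde u_t\|^2\big)\\
&\le\|\tilde K_t\|_F^2-\frac{\theta\kappa}{\sigma^2}\|\tilde u_t\|^2+\frac{\theta}{\kappa\underline\sigma^2}\|e_t\|^2.
\end{aligned}
$$

The last step uses $2\tilde u_t^\top e_t\le\kappa\|\tilde u_t\|^2+\|e_t\|^2/\kappa$ and Assumption 1. Sum over $s\le t\le T$, multiply by $\sigma^2/(\theta\kappa)$, and take square roots. ∎

**Proof of Lemma 2.** Since $x_0=x_0^r$, (6) gives $y_0=0$. Suppose that $y_t\le\bar c$, and let $v_i$ and $\xi_i$ be the optimal inputs and predicted states at time $t$.

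Since $c_{\mathrm f}(\xi_N)\le y_t\le\alpha$, Assumption 2 supplies an input $u'$ for $\xi_N$. The sequence $(v_1,\dots,v_{N-1},u')$ has entries in $\mathbb U'$, so it is feasible at time $t+1$. Start it from $\xi_1$. The reference vanishes at time $t+N$, so Assumption 2 and (6) give

$$
V_{t+1}(\xi_1)\le y_t-\ell_t(x_t,u_t^m)\le\gamma y_t.
$$

Hence $\xi_1\in\mathcal X_c$, and $x_{t+1}=\xi_1+g(x_t)\tilde u_t\in\mathcal X_c+\mathbb W'$ by (2) and (4). The Lipschitz bound on $V_{t+1}$ now gives (7). In turn, (7) gives $y_{t+1}\le\gamma\bar c+c_3w'_{\max}=\bar c$, which completes the induction. ∎

**Proof of Theorem 1.** Fix $T>\hat N$. Write $|\cdot|$ for $\|\cdot\|_{[\hat N,T]}$, and put $b:=\hat c_3\hat\delta_g$. For $t\ge\hat N$, inequality (7) with the local constants, Assumption 3 and (6) give

$$
0\le y_{t+1}\le\gamma y_t+b\|\tilde u_t\|,\qquad \|e_t\|\le\beta\|x_t\|^2\le\frac{\beta}{c_1}\,y_t.
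$$

By the triangle inequality, the first of these implies $|y|\le y_{\hat N}+\gamma|y|+b|\tilde u|$. Lemma 1 and the second then give

$$
(1-\gamma)\,|y|\;\le\;y_{\hat N}+b\,|\tilde u|\;\le\;C+\frac{b\sigma}{\kappa\underline\sigma}\,|e|\;\le\;C+\frac{b\sigma\beta}{\kappa\underline\sigma c_1}\,|y|,
$$

where $C:=y_{\hat N}+b\sigma\|K_{\hat N}-W^*\|_F/\sqrt{\theta\kappa}$ does not depend on $T$. Condition (8) says that the last coefficient is smaller than $1-\gamma$. Thus $|y|$ is bounded independently of $T$, and

$$
c_1^2\sum_{t\ge\hat N}\|x_t\|^4\le\sum_{t\ge\hat N}y_t^2<\infty. \qquad ∎
$$

**Proof of Corollary 1.** We have

$$
\tfrac12(1-2\gamma^2)=(1-\gamma)^2-2\big(\gamma-\tfrac12\big)^2\le(1-\gamma)^2,\qquad 1-\theta\le\big(1-\tfrac\theta2\big)^2.
$$

Hence (9) implies (8) with $\underline\sigma=m$. ∎
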